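# Can Newton's method for set-valued maps do without a warm start under mild differentiability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pietrus proved that the inclusion $y\in f(x)+F(x)$ has Newton sequences of order $1+d$, uniformly for small $y$, when $\nabla f$ is $d$-Hölder and $(f+F)^{-1}$ is Aubin continuous. His iterates are chosen with the help of the solution. We ask whether they can be chosen by a *cold solver*: a fixed rule which sees only the linearized inclusion, returns a solution bounded linearly by its right-hand side, and serves all nearby $f$. For $d<1$, some cold solver gives convergent sequences, at whatever rate, if and only if the solution map has a local Lipschitz selection. For regular equations with a convex cone constraint in a reflexive space, and with no such selection, every cold solver can be trapped in a cycle with $\|y\|\le\delta$ and residual at least $c\,\delta^{(1+d)/(1-d)}$. If the modulus of convexity has power type 2, the least-norm rule attains this exponent, and it converges when $d=1$. The Lipschitz and Hölder cases therefore behave differently in $\ell_q$, $1<q<2$.

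*Key words and phrases.* Generalized equations, Newton's method, Aubin continuity, Hölder derivative, Lipschitz selections, lower bounds.

*2020 Mathematics Subject Classification.* Primary 65J15. Secondary 47H04, 46B80.

## 1. Introduction

In [P], Pietrus considered the problem

$$\text{find } x\in X \text{ with } y\in f(x)+F(x). \tag{1}$$

Here $X$ and $Y$ are real Banach spaces, $F:X\to2^Y$ has closed graph, and a solution $x^*$ is known for $y=0$. The derivative of $f$ satisfies, for some $d\in(0,1]$,

$$\|\nabla f(x)-\nabla f(x')\|\le K\|x-x'\|^d. \tag{2}$$

A Newton sequence is any sequence with

$$y\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}). \tag{3}$$

Suppose that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$. The theorem of [P] provides, for all $(y,x_0)$ near $(0,x^*)$, a Newton sequence which converges to a solution $x$ and satisfies

$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^{1+d},\qquad k\ge0. \tag{4}$$

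The case $d=1$ is due to Dontchev [D].

Under Aubin continuity, (3) may have many solutions, and one of them has to be chosen. Three choices are natural.

- The proof in [P] fixes the solution $x$ first and takes $x_{k+1}$ close to $x$. This requires knowing $x$.
- One may take $x_{k+1}$ close to $x_k$, as Robinson does in [R1]. This is a warm start. Computing a shortest increment $x_{k+1}-x_k$ is a choice of this kind.
- One may take $x_{k+1}$ closest to a known point, such as $x^*$. This is the least-norm rule.

The third rule needs nothing but the inclusion (3). We study all rules with this property. We determine when the theorem of [P] can be improved so that one of them produces the sequence, and we bound the accuracy they can reach otherwise.

Under strong regularity or strong subregularity, all Newton sequences which remain near the solution have order $1+d$, so the choice is immaterial [FS], [CDK]. The least-norm rule has been studied for smooth finite systems in [CKB] and [PR], where relaxation is used to improve its convergence. The earlier result closest in spirit to our first theorem comes from robotics: Baker and Wampler [BW] showed that repeatable path-tracking algorithms come from inverse functions. We know of no earlier lower bound for Newton's method which covers all the rules considered here.

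We translate so that $x^*=0$ and move $f(0)$ into $F$. Thus $f(0)=0$ and $0\in F(0)$. Let $A$ be the derivative at $0$ of the given function, and let $S=(A+F)^{-1}$. We write $B_r(x)$ for closed balls, $[\nabla f]_d$ for the best constant in (2), and

$$\mathcal F(\varepsilon,K)=\{f\in C^1(X,Y):\ f(0)=0,\ \|\nabla f(0)-A\|\le\varepsilon,\ [\nabla f]_d\le K\}.$$

**Definition.** A *cold solver* is a map $\varphi$, defined on the pairs $(T,w)\in\mathcal L(X,Y)\times Y$ with $\|T-A\|\le\varepsilon_0$ and $\|w\|\le\varepsilon_0$, such that

$$w\in T\varphi(T,w)+F(\varphi(T,w)),\qquad \|\varphi(T,w)\|\le M\|w\|. \tag{5}$$

The constants $\varepsilon_0,M>0$ are arbitrary. No continuity, measurability or computability is assumed.

For the affine map $L(x)=Tx-w$ we also write $\varphi(L)$. The solver generates the Newton sequence

$$x_{k+1}=\varphi\big(\nabla f(x_k),\ y-f(x_k)+\nabla f(x_k)x_k\big). \tag{6}$$

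If $S$ is Aubin continuous at $(0,0)$, the Lyusternik–Graves theorem [DR, Chapter 5] shows that cold solvers exist. It also shows that the theorem of [P] applies to every $f\in\mathcal F(\varepsilon,K)$ when $\varepsilon$ is small.

A *Lipschitz selection* of $S$ is a Lipschitz map $\psi$, defined on a ball about $0$, with $\psi(0)=0$ and $\psi(w)\in S(w)$. By the contraction principle, $S$ has one exactly when $(f+F)^{-1}$ has one for the given function $f$.

## 2. Cold solvers under mild differentiability

Our first result says when a cold solver is enough.

**Theorem 1.** *Consider the following statements.*

*(a) There are a cold solver and $\varepsilon,K,b>0$ such that the sequence (6) with $x_0=0$ is defined and converges for all $f\in\mathcal F(\varepsilon,K)$ and $y\in B_b(0)$.*

*(b) There are a cold solver and $\varepsilon,K,b,\sigma,\gamma>0$ such that, for all $f\in\mathcal F(\varepsilon,K)$, $y\in B_b(0)$ and $x_0\in B_\sigma(0)$, the sequence (6) converges to a solution $x$ of (1) and satisfies (4).*

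*(c) $S$ has a Lipschitz selection.*

*If $0<d<1$, all three are equivalent. If $d=1$, (b) and (c) are equivalent. When (c) holds, $K$ in (b) may be prescribed arbitrarily.*

To measure the failure when (c) does not hold, we consider

$$f(x)=y,\quad x\in C,\qquad\text{where $C$ is a closed convex cone and } A(C)=Y. \tag{7}$$

This is (1) with $F(x)=\{0\}$ on $C$ and $F(x)=\emptyset$ elsewhere. It includes equations with surjective derivative, for which $C=X$. The condition $A(C)=Y$ makes $S$ Aubin continuous, by (13) below.

**Theorem 2.** *In problem (7), let $0<d<1$ and suppose that $S$ has no Lipschitz selection. Let $\varphi$ be any cold solver, and let $\varepsilon,K>0$.*

*(i) If $X$ is reflexive, there is $c>0$ with the following property. For every small $\delta>0$ there are $f\in\mathcal F(\varepsilon,K)$ and $y\in B_\delta(0)$ such that the sequence (6) with $x_0=0$ alternates between two points for $k\ge1$, and*

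$$\|f(x_k)-y\|\ge c\,\delta^{\frac{1+d}{1-d}}\qquad\text{for all }k\ge1.$$

*(ii) In any Banach space $X$, there are a single $f\in\mathcal F(0,K)$ and pairs $(y,x_0)$ arbitrarily close to $(0,0)$ for which (6) alternates between two distinct points, neither of which is a solution.*

We say that $X$ has *modulus of convexity of power type* $p\ge2$ if, for some $c_X>0$,

$$1-\big\|\tfrac12(x+x')\big\|\ge c_X\|x-x'\|^p\qquad\text{whenever }\|x\|,\|x'\|\le1.$$

For such $X$, the *least-norm solver* of (7) returns the element of least norm of $\{x\in C:Tx=w\}$.

**Theorem 3.** *In problem (7), let $X$ have modulus of convexity of power type $p$, and let $K>0$. There are $\varepsilon,b,\sigma,c'>0$ such that the least-norm solver behaves as follows for all $f\in\mathcal F(\varepsilon,K)$, $y\in B_b(0)$ and $x_0\in B_\sigma(0)$.*

*(i) If $p>1+d$, then*

$$\limsup_{k\to\infty}\|f(x_k)-y\|\le c'\,\|y\|^{\frac{(1+d)(p-1)}{p-1-d}}.$$

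*(ii) If $p=2$ and $d=1$, the sequence converges to a solution, and each step is at most half as long as the preceding one.*

For $p=2$ and $d<1$, the exponents in Theorems 2 and 3 coincide. So, in the absence of a Lipschitz selection, no cold solver has a better worst-case exponent than the least-norm rule. The next result shows that this situation occurs.

**Corollary.** *Let $X$ be reflexive and $0<d<1$.*

*(i) For (7) with $C=X$, statement (a) holds if and only if $\ker A$ is complemented in $X$.*

*(ii) Statement (a) holds for all $Y$, $C$ and $A$ as in (7) if and only if $X$ is isomorphic to a Hilbert space.*

Take $X=C=\ell_q$ with $1<q<2$, whose modulus of convexity has power type 2 [H]. Let $A$ be the quotient map by an uncomplemented closed subspace. Under Dontchev's hypothesis $d=1$, a cold solver converges linearly, although none satisfies (b). Under the hypothesis $d<1$ of [P], none satisfies (a), and the best residual that can be guaranteed for $\|y\|\le\delta$ has exact order $\delta^{(1+d)/(1-d)}$. In particular, the restriction $d<1$ in Theorem 1 is necessary.

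Theorem 2 concerns infinite-dimensional problems. The following two examples are in the plane. In both, $\varepsilon,K>0$ are arbitrary, and for every small $\delta$ the cycle is reached from $x_0=0$ with some $f\in\mathcal F(\varepsilon,K)$ and $y\in B_\delta(0)$.

**Example 1.** Let $X=Y=\mathbb R^2$, $A=0$, $0<d\le1$, and

$$F(t_1,t_2)=\big\{\big(|t_1|-|t_2|,\ |t_1+t_2|-|t_1-t_2|\big)\big\}.$$

Then $S$ is Aubin continuous, but every cold solver has cycles with residual at least $c\,\delta^{1+d}$. The very first step already guarantees a residual of this order.

**Example 2.** Let $X=C=\mathbb R^2$ with the $\ell_p$ norm, where $p\ge2$ and $p>1+d$. Let $Y=\mathbb R$ and $A(t_1,t_2)=t_1$. The least-norm solver has cycles with residual at least $c\,\delta^{(1+d)(p-1)/(p-1-d)}$. Thus the exponent in Theorem 3(i) is exact for this solver for every $p$, and the solver can fail even when (c) holds.

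## 3. Proofs of the theorems

We begin with five lemmas. Put $R(z,x)=f(x)-f(z)-\nabla f(z)(x-z)$. Integrating (2), as in [P, Lemma 1], gives

$$\|R(z,x)\|\le K\|x-z\|^{1+d}. \tag{8}$$

**Lemma 1.** *Let $\varphi$ be a cold solver, $\varepsilon\le\varepsilon_0/2$, and let $\sigma,b>0$ satisfy*

$$K\sigma^d\le\tfrac{\varepsilon_0}2,\qquad MK(2\sigma)^d\le\tfrac12,\qquad 3Mb\le\sigma,\qquad b+K\sigma^{1+d}\le\varepsilon_0.$$

*For $f\in\mathcal F(\varepsilon,K)$, $y\in B_b(0)$ and $x_0\in B_\sigma(0)$, the sequence (6) is defined, stays in $B_\sigma(0)$, and satisfies $\limsup\|x_k\|\le2M\|y\|$.*

*Proof.* The second argument in (6) equals $y+R(x_k,0)$. If $x_k\in B_\sigma(0)$, the two arguments lie in the domain of $\varphi$. Then (5) and (8) give $\|x_{k+1}\|\le M\|y\|+\frac12\|x_k\|$. ∎

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. A functional $\xi$ *norms* a vector $x$ if $\|\xi\|=1$ and $\xi(x)=\|x\|$.

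**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $E:X\to Y$ be a continuous affine map whose linear part has rank at most one. Let $Z$ consist of at most three points, each at distance at least $r>0$ from a point $a$. Put $m=\|E(a)\|+r\|\nabla E\|$. Then there is a smooth map $g$, equal to $E$ near $a$ and to $0$ near $Z$, with*

$$\sup\|g\|\le C_0m,\qquad\sup\|\nabla g\|\le C_0m/r,\qquad[\nabla g]_d\le C_0m/r^{1+d}.$$

*Proof.* Write $\nabla E=\xi_0(\cdot)u$ with $\|\xi_0\|=1$. For $z_i\in Z$, $i\ge1$, let $\xi_i$ norm $z_i-a$. Set

$$g(x)=E(x)\prod_{i\ge0}\chi\big(\xi_i(x-a)/r\big).$$

This map has the required values near $a$ and $Z$. The factor with $i=0$ ensures that $\|E\|\le m$ on the support of the product. Hence $\|\nabla^jg\|\le C'm/r^j$ for $j=0,1,2$, with $C'$ absolute. The Hölder bound follows from $\min\{2,t\}\le2t^d$. ∎

From now on $\kappa=K/(10C_0)$. Two distinct points $z_1,z_2$ form a *cycle* for $(f,y)$ if the sequence (6) starting at $0$ is $0,z_1,z_2,z_1,z_2,\dots$. The *defect* of the cycle is

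$$\min\{\|R(z_1,z_2)\|,\ \|R(z_2,z_1)\|\}.$$

If $F$ has at most one value at each point, (3) shows that the residual of (1) at $x_{k+1}$ is $R(x_k,x_{k+1})$. In (7) and in both examples, the defect therefore bounds the residual from below for all $k\ge1$.

**Lemma 3.** *Let $L,L'$ be in the domain of a cold solver $\varphi$. Put $z=\varphi(L)$, $z'=\varphi(L')$, $r=\|z-z'\|$ and $E=L'-L$. Suppose that $\nabla E$ has rank at most one and that, for some $s>0$,*

$$\|E(z)\|\le\kappa s^{1+d},\qquad\|\nabla E\|\le\kappa s^d,\qquad r\ge s.$$

*Then $z,z'$, in some order, form a cycle for $(T+g,\,w)$, with defect $\min\{\|E(z)\|,\|E(z')\|\}$. Here $x\mapsto Tx-w$ is one of $L,L'$, and $g$ is smooth, vanishes near $0$, and satisfies*

$$\sup\|g\|\le Kr^{1+d},\qquad\sup\|\nabla g\|\le Kr^d,\qquad[\nabla g]_d\le K. \tag{9}$$

*Proof.* Name the two maps $L_1,L_2$, with $z_i=\varphi(L_i)$, in such a way that $\|z_1\|\ge r/2$. Write $L_1(x)=Tx-w$. Apply Lemma 2 to $L_2-L_1$, with $a=z_1$, $Z=\{0,z_2\}$ and radius $r/2$. Since

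$$m\le\kappa s^{1+d}+\tfrac32\kappa s^dr\le\tfrac52\kappa r^{1+d},$$

we obtain (9).

For $f=T+g$, the map $f-w$ equals $L_1$ near $0$ and near $z_2$, and equals $L_2$ near $z_1$. So (6) sends $0$ and $z_2$ to $z_1$, and sends $z_1$ to $z_2$. Finally, $R(z_1,z_2)=(L_1-L_2)(z_2)$ and $R(z_2,z_1)=(L_2-L_1)(z_1)$. ∎

A *tilt of size* $\tau\ge0$ of $L$ is a map

$$L'(x)=L(x)-\tau\,\xi\big(x-\varphi(L)\big)u,\qquad\|\xi\|=\|u\|=1.$$

By Lemma 3, a solver without cycles responds to such a tilt by moving $O(\tau^{1/d})$. This is $o(\tau)$ exactly when $d<1$. The next lemma shows that a single violation of a Lipschitz bound forces movements proportional to $\tau$. It is a discrete form of the crossing-of-characteristics argument by which continuous solutions of Burgers' equation are locally Lipschitz (compare [Df]).

Let $B_\delta(w_0)\subset B_{\varepsilon_0}(0)$, and let $\theta$ satisfy

$$0<\theta\le\varepsilon_0,\qquad 4\theta M(\|w_0\|+\delta)\le\delta. \tag{10}$$

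Denote by $\mathcal D$ the set of maps $x\mapsto Tx-w$ such that $w\in B_{3\delta/4}(w_0)$ and $T-A$ has rank at most one and norm at most $\theta$.

**Lemma 4.** *Assume (10), and suppose that $w,w'\in B_{\delta/2}(w_0)$ satisfy*

$$r:=\|\varphi(A,w')-\varphi(A,w)\|>\frac2\theta\|w'-w\|. \tag{11}$$

*Then, for every integer $N\ge1$, there are $L\in\mathcal D$ and a tilt $L'\in\mathcal D$ of $L$, of size at most $\theta/N$, with $\|\varphi(L')-\varphi(L)\|\ge r/(4N)$.*

*Proof.* Write $w'=w+tu$ with $t>0$ and $\|u\|=1$. Let $\xi$ norm $\varphi(A,w')-\varphi(A,w)$, and put

$$L_{\alpha,\beta}(x)=Ax-w-\big(\alpha+\beta\xi(x)\big)u.$$

If $z=\varphi(L_{\alpha,\beta})$, the tilt of size $\tau$ with these $\xi$ and $u$ is $L_{\alpha-\tau\xi(z),\,\beta+\tau}$.

Start one chain at $L_{0,0}$ and another at $L_{t,0}$. Perform at most $N$ steps, each of which tilts both current maps by the same amount $\tau\le\theta/N$. The two maps then have the form $L_{\alpha,\beta}$ and $L_{\alpha',\beta}$ with $0\le\beta\le\theta$. By (5) and (10), a step taken from $\mathcal D$ changes each of $\alpha,\alpha'$ by at most $\delta/(4N)$. By induction, both chains stay in $\mathcal D$.

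Suppose that the conclusion is false. Then the outputs $z,z'$ of the two chains satisfy, at every stage,

$$\xi(z'-z)\ge r-2N\cdot\frac r{4N}=\frac r2. \tag{12}$$

The difference $\alpha'-\alpha$ starts at $t$. A step of size $\tau$ decreases it by $\tau\xi(z'-z)\ge\tau r/2$. By (11), $N$ steps of size $\theta/N$ would make it negative. Shorten the first step that would make it nonpositive, so that it becomes exactly zero. The two affine maps are now equal, and hence so are their outputs. This contradicts (12). ∎

**Lemma 5.** *Let $d<1$ and assume (10) and (11). Let $s=r/(8N)$, where the integer $N$ is so large that*

$$s^{1-d}\le\frac{\kappa r}{8\theta},\qquad\kappa s^{1+d}\le\frac\delta4.$$

*Then Lemma 3 applies, with this $s$, to two maps whose right-hand sides lie in $B_\delta(w_0)$ and whose linear parts differ from $A$ by operators of rank at most one and norm at most $\theta$. In particular, there is a cycle for some $f\in\mathcal F(\theta,K)$ and $y\in B_\delta(w_0)$. If $\dim Y\ge2$, its defect can be made at least $\kappa s^{1+d}$.*

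*Proof.* Take $L,L'$ from Lemma 4, and let $u$ be the vector in the tilt. The first condition on $s$ says that $\theta/N\le\kappa s^d$. If $\dim Y\ge2$, choose $v$ with

$$\|v\|=\operatorname{dist}(v,\mathbb Ru)=\kappa s^{1+d}.$$

Such a $v$ is obtained by subtracting from a vector outside $\mathbb Ru$ a nearest point of that line, and rescaling. If $\dim Y=1$, take $v=0$.

The right-hand side of $L''=L'+v$ lies in $B_\delta(w_0)$. Since $\|\varphi(L')-\varphi(L)\|\ge2s$, the point $\varphi(L'')$ is at distance at least $s$ from $\varphi(L)$ or from $\varphi(L')$. Accordingly, Lemma 3 applies to $(L,L'')$ or to $(L',L'')$. In both cases the difference of the two maps takes its values in $v+\mathbb Ru$, so the defect is at least $\|v\|$. ∎

**Proof of Theorem 1.** Clearly (b) implies (a).

*(c) implies (b).* Let $\psi$ be a $\Lambda$-Lipschitz selection on $B_\rho(0)$, with $\Lambda>0$. Put $\varepsilon_0=\min\{1/(2\Lambda),\rho/2\}$. For $\|T-A\|\le\varepsilon_0$ and $\|w\|\le\varepsilon_0$, the map

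$$v\mapsto w-(T-A)\psi(v)$$

is a $\frac12$-contraction of $B_\rho(0)$. Its fixed point satisfies $\|v\|\le2\|w\|$. Hence $\varphi(T,w)=\psi(v)$ is a cold solver with $M=2\Lambda$.

Given $K$, take $\varepsilon,\sigma,b$ as in Lemma 1, with $\sigma\le\Lambda\rho$. The map $v\mapsto y-(f-A)(\psi(v))$ is a $\frac12$-contraction of $B_{\sigma/\Lambda}(0)$. If $\bar v$ is its fixed point, then $x=\psi(\bar v)\in B_\sigma(0)$ solves (1).

Write $x_{k+1}=\psi(v)$ as in the definition of $\varphi$. Subtracting the two fixed point equations gives

$$v-\bar v=R(x_k,x)-(\nabla f(x_k)-A)(x_{k+1}-x).$$

Therefore $\|x_{k+1}-x\|\le\Lambda\|R(x_k,x)\|+\frac12\|x_{k+1}-x\|$. This is (4) with $\gamma=MK$. The sequence converges because $MK(2\sigma)^d\le\frac12$.

*(a) implies (c) when $d<1$.* Take $w_0=0$, $\delta=\min\{b,\varepsilon_0\}$ and $\theta=\min\{\varepsilon,\varepsilon_0,1/(4M)\}$. If (11) held for some pair, Lemma 5 would give a cycle, contrary to (a). So $\varphi(A,\cdot)$ is $(2/\theta)$-Lipschitz on $B_{\delta/2}(0)$. By (5), it is a selection of $S$ which vanishes at $0$.

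*(b) implies (c) when $d=1$.* Keep $w_0$ and $\theta$, and take $\delta=\min\{b,\varepsilon_0,\sigma/(2M)\}$. It again suffices to exclude (11). Suppose that it holds. For large $N$, let $L(x)=Tx-y$ and $L'$ be given by Lemma 4, with outputs $z$ and $z'$. Put $s=\theta/(\kappa N)$. There are no cycles, so Lemma 3 gives $\|z-z'\|<s$.

Fix a unit vector $e$, and choose $x_0=z\pm2se$ with $\|x_0\|\ge2s$. This point is at distance at least $s$ from $0$, $z$ and $z'$, and it lies in $B_\sigma(0)$ for large $N$. Apply Lemma 2 to $L'-L$ with $a=x_0$, $Z=\{0,z,z'\}$ and radius $s$. Since $m\le3\kappa s^2$, the map $f=T+g$ belongs to $\mathcal F(\varepsilon,K)$. Its sequence (6) is $x_0,z',z,z,\dots$. Now (4) with $k=0$ yields

$$\frac r{4N}\le\|z'-z\|\le4\gamma s^2=\frac{4\gamma\theta^2}{\kappa^2N^2},$$

which is false for large $N$. ∎

**Proof of Theorem 2.** First, $Y$ is infinite-dimensional. Otherwise, take a basis $(e_i)$ and $x_i^\pm\in C$ with $Ax_i^\pm=\pm e_i$. Then $w\mapsto\sum_i(w_i^+x_i^++w_i^-x_i^-)$ would be a Lipschitz selection. So the bound on the defect in Lemma 5 is available.

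(i) Let $w_0=0$ and $\theta=\min\{\varepsilon,\varepsilon_0,1/(4M)\}$. We claim that there is $c_0>0$ such that, for every small $\delta$, some $w,w'\in B_{\delta/2}(0)$ satisfy

$$\|\varphi(A,w')-\varphi(A,w)\|>\frac2\theta\|w'-w\|+c_0\delta.$$

If not, there are $\delta_j\to0$ for which the maps $\psi_j(w)=\varphi(A,\delta_jw)/\delta_j$ satisfy

$$\|\psi_j(w')-\psi_j(w)\|\le\frac2\theta\|w'-w\|+\frac1j\qquad\text{on }B_{1/2}(0).$$

Each $\psi_j(w)$ lies in the weakly compact set $\{x\in C:Ax=w,\ \|x\|\le M\|w\|\}$. Take pointwise weak limits along a free ultrafilter. By weak lower semicontinuity of the norm, the limit is a Lipschitz selection. This contradiction proves the claim.

Thus (11) holds with $c_0\delta\le r\le M\delta$. Put

$$s_*=\Big(\frac{\kappa r}{8\theta}\Big)^{1/(1-d)}.$$

For small $\delta$ we have $s_*\le r/8$ and $\kappa s_*^{1+d}\le\delta/4$. We can therefore choose $N$ with $s_*/2\le r/(8N)\le s_*$. Lemma 5 gives a cycle of defect at least $\kappa(s_*/2)^{1+d}\ge c\,\delta^{(1+d)/(1-d)}$.

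(ii) The map $\varphi(A,\cdot)$ is not Lipschitz on any ball $B_\rho(w_0)$ in its domain. Otherwise, choose $x^-\in C$ with $Ax^-=-w_0$. Then

$$\psi(w)=\frac{\|w\|}\rho\Big(\varphi\big(A,\,w_0+\rho w/\|w\|\big)+x^-\Big),\qquad\psi(0)=0,$$

would be a selection of $S$. It would be Lipschitz, being the positively homogeneous extension of a bounded Lipschitz map on the unit sphere.

Write $\|h\|_*=\sup\|h\|+\sup\|\nabla h\|+[\nabla h]_d$. Multiplication by a scalar function is bounded for this norm when the function and its first two derivatives are bounded. For $a\ne0$, let $\xi_a$ norm $a$, and put $\chi_a(x)=\chi(\xi_a(x)/\|a\|)$. This function equals $1$ near $0$ and vanishes near $a$.

We construct inductively maps $h_j$ vanishing near $0$, nonzero points $z_j,z_j'$, and parameters $y_j$. At stage $j$, put $\zeta=\prod_{i<j}\chi_{z_i}\chi_{z_i'}$. Choose $\delta\le\min\{1/j,\varepsilon_0/3\}$ so small that $3M\delta<\frac14$ and that, on a neighborhood of $B_{3M\delta}(0)$, we have $\zeta=1$ and $h_i=0$ for $i<j$. Fix $w_0$ with $\|w_0\|=2\delta$. Every output $z$ of $\varphi$ with right-hand side in $B_\delta(w_0)$ satisfies

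$$\frac{\delta}{\|A\|+\varepsilon_0}\le\|z\|\le3M\delta.$$

For small $\eta>0$, apply Lemma 5 with both $\theta$ and $K$ replaced by $\eta$. A pair satisfying (11) exists by the first paragraph. We obtain $y_j\in B_\delta(w_0)$ and a cycle $z_j,z_j'$ of positive defect for $(A+h,y_j)$. By (9),

$$h(x)=\xi(x)u+g(x),\qquad\|\xi\|=1,\quad\|u\|\le\eta,\quad\|g\|_*\le3\eta.$$

Set

$$h_j=\zeta\cdot(\chi\circ\xi)\cdot(1-\chi_{z_j}\chi_{z_j'})\cdot h.$$

This map equals $h$ near $z_j$ and $z_j'$. It vanishes near $0$ and near all the earlier points. The factor $\chi\circ\xi$ makes the linear part of $h$ bounded, and the lower bound for $\|z_j\|$ and $\|z_j'\|$ does not depend on $\eta$. Hence $\|h_j\|_*\le C_j\eta$, with $C_j$ independent of $\eta$. Choose $\eta$ so that $\|h_j\|_*\le2^{-j}K$.

Then $f=A+\sum_jh_j$ belongs to $\mathcal F(0,K)$. At $z_j$ and $z_j'$, it has the same value and derivative as the map $A+h$ of stage $j$. For $y=y_j$ and $x_0=z_j$, the sequence (6) therefore alternates between these points with nonzero residuals. Finally, $(y_j,z_j)\to(0,0)$. ∎

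**Proof of Theorem 3.** By the open mapping theorem for closed convex processes [R2], there is $M_0>0$ such that each $w\in Y$ equals $Ax$ for some $x\in C$ with $\|x\|\le M_0\|w\|$. Put $\varepsilon_0=1/(2M_0)$ and $M=2M_0$. By successive correction, the same statement holds with $T$ and $M$ in place of $A$ and $M_0$ whenever $\|T-A\|\le\varepsilon_0$. Since $C+C\subset C$, it follows that

$$\text{for } x\in C,\ w\in Y \text{ there is } x'\in C \text{ with } Tx'=w,\ \ \|x'-x\|\le M\|w-Tx\|. \tag{13}$$

This holds in any Banach space. In the present setting, it shows that the least-norm solver satisfies (5).

Take $\varepsilon,\sigma,b$ as in Lemma 1. We use the usual argument for the dependence of a metric projection on the set (compare [Da]). If $a$ has least norm in a convex set which contains $a'$, then $\|\frac12(a+a')\|\ge\|a\|$. Therefore

$$c_X\|a'-a\|^p\le\|a'\|^{p-1}\big(\|a'\|-\|a\|\big). \tag{14}$$

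Let $P_k$ be the solution set of (3), and let $s_k=\|x_{k+1}-x_k\|$. Suppose that $k\ge1$ and that $x_{k-1},x_k,x_{k+1}\in B_\rho(0)$, where $\rho\le\sigma$. At each of the points $x_k$ and $x_{k+1}$, the linearizations of $f$ about $x_{k-1}$ and $x_k$ differ by at most $Ks_{k-1}^d(s_{k-1}+s_k)$. Put

$$\eta=MKs_{k-1}^d(s_{k-1}+s_k)\le2\rho.$$

By (13), there is $a'\in P_k$ within $\eta$ of $x_k$, and there is a point of $P_{k-1}$ within $\eta$ of $x_{k+1}$. The second fact gives $\|x_k\|\le\|x_{k+1}\|+\eta$. Hence $\|a'\|-\|x_{k+1}\|\le2\eta$ and $\|a'\|\le3\rho$. By (14),

$$s_k\le\eta+\big(2\eta(3\rho)^{p-1}/c_X\big)^{1/p}.$$

Since $\eta\le2\rho$, this implies

$$s_k^p\le C_1\rho^{p-1}s_{k-1}^d(s_{k-1}+s_k),$$

where $C_1$ depends only on $M$, $K$, $p$ and $c_X$. Consequently,

$$\text{either}\quad s_k\le\tfrac12s_{k-1},\qquad\text{or}\quad s_k>0\ \text{ and }\ s_k^{p-1-d}\le6C_1\rho^{p-1}. \tag{15}$$

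Let $p>1+d$. By Lemma 1, (15) holds for all large $k$ whenever $2M\|y\|<\rho\le\sigma$. Thus

$$\limsup s_k\le\big(6C_1(2M\|y\|)^{p-1}\big)^{1/(p-1-d)}.$$

Since $\|f(x_{k+1})-y\|\le Ks_k^{1+d}$, assertion (i) follows.

If $p=2$ and $d=1$, choose $\sigma<1/(6C_1)$ and take $\rho=\sigma$. The second alternative in (15) is then impossible. So the steps are at least halved, the sequence converges in $C$, and its residuals tend to zero. ∎

**Proof of the corollary.** By Theorem 1, we only have to decide when (c) holds.

(i) A closed complement of $\ker A$ gives a bounded linear selection. Conversely, a Lipschitz selection gives one defined on all of $Y$, by positively homogeneous extension from a small sphere. Call it $\psi$. Then $x\mapsto x-\psi(Ax)$ is a Lipschitz retraction of $X$ onto $\ker A$. By a theorem of Lindenstrauss ([L]; see also [BL, Chapter 7]), a reflexive subspace which is a Lipschitz retract of a Banach space is linearly complemented.

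(ii) A Banach space which is not isomorphic to a Hilbert space has an uncomplemented closed subspace [LT]. In that case (i) applies to the quotient map.

Conversely, we may assume that $X$ is a Hilbert space. Since $A$ is onto, we may renorm $Y$ as a Hilbert space too. We adapt the standard minimax proof of Kirszbraun's theorem [K]. With $M$ as in (13), let $\psi$ be an $M$-Lipschitz selection on a set $D\ni0$, with $\psi(0)=0$, and let $w\notin D$.

Take finitely many $w_i\in D$ and weights $\lambda_i\ge0$ with sum one. Put $\bar w=\sum\lambda_iw_i$ and $\bar x=\sum\lambda_i\psi(w_i)$. Then $\bar x\in S(\bar w)$, so (13) gives $x\in S(w)$ with $\|x-\bar x\|\le M\|w-\bar w\|$. Hence

$$\sum_i\lambda_i\|x-\psi(w_i)\|^2=\|x-\bar x\|^2+\tfrac12\sum_{i,j}\lambda_i\lambda_j\|\psi(w_i)-\psi(w_j)\|^2\le M^2\sum_i\lambda_i\|w-w_i\|^2.$$

As the weights vary, these points $x$ stay in a bounded closed convex subset of $S(w)$. The minimax theorem therefore gives one $x\in S(w)$ with $\|x-\psi(w_i)\|\le M\|w-w_i\|$ for all $i$. By weak compactness, one $x$ serves for all points of $D$. So $\psi$ extends to $w$, and by Zorn's lemma to all of $Y$. ∎

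**Verification of Example 1.** Use Euclidean norms. The axes and diagonals cut the plane into eight sectors. The map $F$ is even, and it sends the four upper sectors linearly and bijectively onto the four successive quadrants. On each closed quadrant, therefore, $S(w)=\{\pm Uw\}$ for a linear map $U$. So $S$ is Lipschitz for the Hausdorff distance. Moreover, $\|x\|\ge\|w\|/3$ for $x\in S(w)$.

A solution followed continuously once around the circle $\|w\|=\delta/2$ changes sign. Hence $\varphi(A,\cdot)$ is discontinuous on this circle. With $s=\delta/8$, there are arbitrarily close points $w,w'$ on it whose outputs are at least $2s$ apart. Choose $w''$ at distance $\kappa s^{1+d}$ from both. Its output is at distance at least $s$ from one of the other two. Lemma 3, with $E$ constant, gives a cycle of defect $\kappa s^{1+d}$.

On the other hand, (5) and (8) bound the residual after the first step by $K(M\delta)^{1+d}$. ∎

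**Verification of Example 2.** For $\tau\ge0$, the least-norm solution of $t_1+\tau t_2=w$ is

$$\frac{w}{1+\tau^{p/(p-1)}}\big(1,\ \tau^{1/(p-1)}\big).$$

Define $s$ by $s^{p-1-d}=\kappa(\delta/4)^{p-1}$, and put $\tau=\kappa s^d$ and $v=\kappa s^{1+d}$. Let $L(x)=t_1-\delta$ and $L'(x)=L(x)+\tau t_2+v$. Then $z=\varphi(L)=(\delta,0)$. For small $\delta$, the second coordinate of $z'=\varphi(L')$ is at least $\frac\delta4\tau^{1/(p-1)}=s$. The difference $E=L'-L$ satisfies $E(z)=v$ and $E(z')\ge v$. Lemma 3 gives a cycle of defect $v$, which has the stated order. ∎
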